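\documentclass[pre,a4paper,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}

\title{\bf Rare Eigenvalues of the Product of Independent Complex Elliptic Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limiting spectrum of a product of $M\ge 2$ independent $N\times N$ complex elliptic Gaussian matrices fills the unit disc. It does not depend on the parameters $\tau_k\in[0,1]$ which interpolate between the Ginibre ensemble and the GUE. We ask whether the exponentially rare eigenvalues outside the disc forget these parameters too. For fixed $M$ and $\tau_k$ we prove that an eigenvalue appears near $z$, $|z|>1$, with probability $e^{-NI(z)+o(N)}$, where $I$ is a finite-dimensional minimum. The rate is that of a Ginibre product up to a critical radius $r_c$, beyond which the tail of the spectral radius is strictly heavier. For $M\ge4$ we find $r_c=(1+1/\max_k\tau_k)^{M/2}$. For identically distributed factors with $\tau>0$ we compute the tail explicitly and show that beyond $r_c$ the outlying eigenvalue concentrates at the real axis. This transition is of second order for $M=2$ and $M\ge5$, of first order for $M=3$, and tricritical for $M=4$. For two identically distributed factors we obtain $I(z)$ in closed form.
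\end{abstract}

\maketitle

\section{Introduction}

The limit laws of random matrix theory describe typical spectra, and they are insensitive to most details of the ensemble. Rare events need not share this property. The simplest rare event is the appearance of an eigenvalue outside the limiting support. It decides, for instance, whether a linear system which is typically stable becomes unstable.

Two known examples set the scene. For an $N\times N$ complex Ginibre matrix the probability that the spectral radius exceeds $r>1$ is $e^{-Nh(r^2)+o(N)}$ \cite{CMV,XZ}, where
\begin{equation}
h(x)=x-1-\ln x .
\end{equation}
For a matrix from an elliptic ensemble \cite{SCSS} the corresponding rate was recently found in Ref.~\cite{BLO}. It depends on the flattening of the ellipse and on the direction in the complex plane, as the support itself does.

For products there is no such hint from the support. Let
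\begin{equation}
X=X_1X_2\cdots X_M,\qquad
X_k=\sqrt{\tfrac{1+\tau_k}{2}}\,A_k+i\sqrt{\tfrac{1-\tau_k}{2}}\,B_k,
\label{model}
\end{equation}
where $A_k,B_k$ are independent GUE matrices with entries of variance $1/N$. The factor $X_k$ is a Ginibre matrix for $\tau_k=0$ and a GUE matrix for $\tau_k=1$. Burda, Janik and Waclaw \cite{BJW} discovered that for $M\ge2$ the limiting eigenvalue density of $X$ is $\frac{1}{M\pi}|z|^{-2+2/M}$ on the unit disc, whatever the $\tau_k$ are (see \cite{ORSV,CKMYZ} for convergence theorems). It is natural to ask how far outside the disc this universality and this rotational symmetry survive.

In this paper we answer the question for fixed $M\ge2$ and fixed $\tau_1,\dots,\tau_M\in[0,1]$. We first prove that for every closed set $F\subset\CC$ and every open set $U\subset\CC$, both contained in $\{|z|>1\}$,
\begin{equation}
\begin{split}
\limsup_{N\to\infty}\frac1N\ln\Prob(X\text{ has an eigenvalue in }F)&\le-\inf_F I,\\
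\liminf_{N\to\infty}\frac1N\ln\Prob(X\text{ has an eigenvalue in }U)&\ge-\inf_U I,
\end{split}
\label{ldp}
\end{equation}
with the function $I$ given in Eq.~(\ref{rate}) below. The spectral radius $R$ of $X$ then satisfies
\begin{equation}
\lim_{N\to\infty}\frac1N\ln\Prob(R\ge r)=-J(r),\qquad J(r)=\min_{|z|=r}I(z),\qquad r>1 .
\label{radius}
\end{equation}
For Ginibre factors the rate is $I_0(r)=Mh(r^{2/M})$. Our main result is that there is a critical radius $r_c\ge1$ such that
\begin{equation}
I(z)=I_0(|z|)\quad\text{for }1<|z|\le r_c,\qquad\qquad J(r)<I_0(r)\quad\text{for }r>r_c .
\label{main}
\end{equation}
With $\theta_k=\tau_k/(1+\tau_k)$ and $\tau_{\max}=\max_k\tau_k$ it is given by
\begin{equation}
r_c=\frac{1}{\theta_1+\theta_2}\quad(M=2),\qquad\qquad
r_c=\Big(1+\frac1{\tau_{\max}}\Big)^{M/2}\quad(M\ge4),
\label{rc}
\end{equation}
where $1/0=\infty$. Thus for $M\ge4$ only the most Hermitian factor matters. For $M=3$ we prove
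\begin{equation}
\kappa_3\Big(1+\frac1{\tau_{\max}}\Big)\le r_c^{2/3}\le 1+\frac1{\tau_{\max}},\qquad
\kappa_3=\min_{0<c<1}\frac{-\ln[(1-c)^2(1+2c)]}{3c^2}\approx0.900,
\label{rc3}
\end{equation}
with equality on the left when the $\tau_k$ are equal. Products of two, three and four GUE matrices therefore have $r_c=1$, $r_c\approx2.42$ and $r_c=4$.

Our second aim is to describe the transition when all $\tau_k$ equal some $\tau\in(0,1]$. We compute $J$ for all $r>1$, see Eq.~(\ref{Delta}). We show that for $r>r_c$, conditionally on $R\ge r$, all eigenvalues of modulus at least $r$ lie within $o(1)$ of $\pm r$ with probability tending to one. The rotational symmetry is thus reduced to $z\to-z$. As $r\downarrow r_c$,
\begin{equation}
I_0(r)-J(r)\sim \text{const}\times
\begin{cases}
(r-r_c)^2 & \text{for } M=2\text{ and }M\ge5,\\
r-r_c & \text{for } M=3,\\
(r-r_c)^{3/2} & \text{for } M=4,
\end{cases}
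\label{order}
\end{equation}
with a positive constant. These are the exponents of a second-order transition, a first-order transition and a tricritical point. The order parameter is the overlap between the successive images of the eigenvector under the factors. For $M=2$ we find the whole function $I(z)$, Eqs.~(\ref{two}) and (\ref{twoGUE}).

The closest earlier results are Ref.~\cite{BLO}, for one factor, and the exact solution of the product of Ginibre matrices \cite{AB,JQ,MM}, from which $I_0$ can be read off. Both rest on explicit joint eigenvalue densities, which we do not use. Large deviations of the top of a real spectrum have been studied for products of invariant matrices \cite{MP} and for polynomials in Gaussian matrices \cite{GHR}, and those of the spectral radius for matrices with independent entries \cite{Han}. Non-Hermitian spherical integrals and their phase transitions are the subject of Refs.~\cite{BP,Bou}. A rate function which is universal only near the edge is known for some sub-Gaussian Wigner matrices \cite{AGH}. There the cause is the law of the entries, whereas here all entries are Gaussian.

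We count eigenvalues together with their eigenvectors by the Kac-Rice formula. This idea goes back to the deflation method of Ref.~\cite{EKS} and was developed for non-Hermitian ensembles by Fyodorov \cite{Fyo}. The determinant in that formula is bounded from above by concentration, in the manner of Ref.~\cite{BBM}, using the cyclic linearization of Refs.~\cite{GJJN,BJW}. The resulting minimization problem is not convex, and we solve it by a symmetrization inequality for Gram matrices.

\section{Generalities}

\subsection{Eigenvectors and their overlaps}

Indices $k$ are taken modulo $M$, and $N>M$. The restriction $\tau_k\ge0$ costs nothing: $iX_k$ is an elliptic matrix with parameter $-\tau_k$, so each negative parameter only rotates the spectrum by a right angle.

Almost surely $X$ has $N$ distinct non-zero eigenvalues. Indeed, its determinant and discriminant are polynomials in the entries of $A_k,B_k$ which do not vanish for $B_k=0$ and generic diagonal $A_k$. Given an eigenvalue $z$, take a unit eigenvector $v_1=v_{M+1}$ and apply the factors to it one after another. This gives unit vectors $v_k$ and numbers $a_k$ with
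\begin{equation}
X_kv_{k+1}=a_kv_k,\qquad z=a_1a_2\cdots a_M .
\label{chain}
\end{equation}
The $v_k$ are unique up to phases, which we choose independently and uniformly. We put
\begin{equation}
\Gamma_{jk}=v_j^\dagger v_k,\qquad c_k=\Gamma_{k+1,k},\qquad q_k=|c_k|^2 .
\end{equation}
The Gram matrix $\Gamma$ belongs to the compact set $\mathcal C$ of positive semidefinite $M\times M$ matrices with unit diagonal. We write $d\Gamma$ for the Lebesgue measure on its entries below the diagonal. For $M\ge3$ the $c_k$ are independent coordinates on $\mathcal C$, while for $M=2$ we have $c_2=\bar c_1$. In formulas involving $a=(a_1,\dots,a_M)$, the letter $z$ always stands for $a_1\cdots a_M$.

\subsection{The rate function}

Define
\begin{equation}
S_\tau(a,\Gamma)=\sum_{k=1}^M\left[(1-q_k)|a_k|^2+\frac{(\re a_kc_k)^2}{1+\tau_k}+\frac{(\im a_kc_k)^2}{1-\tau_k}\right]-\ln\det\Gamma .
\label{action}
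\end{equation}
For $\tau_k=1$ the last fraction is $0$ if $a_kc_k$ is real and $+\infty$ otherwise. The rate function in (\ref{ldp}) is
\begin{equation}
I(z)=\min\{S_\tau(a,\Gamma):\ \Gamma\in\mathcal C,\ a_1\cdots a_M=z\}-M-2\ln|z| .
\label{rate}
\end{equation}
Since $0\le\theta_k\le1/2$, the $k$-th bracket in (\ref{action}) obeys
\begin{equation}
[\,\cdots]\ \ge\ (1-\theta_kq_k)|a_k|^2\ \ge\ |a_k|^2/2 .
\label{bracket}
\end{equation}
The first inequality is an equality if $a_kc_k$ is real, and for $\tau_k>0$ only then. The function $S_\tau(a,\Gamma)$ is non-negative and jointly lower semicontinuous in $(\tau,a,\Gamma)$. Hence the minimum in (\ref{rate}) is attained, and both $S_\tau-2\ln|z|$ and $I$ have compact sublevel sets in the region $|z|\ge1$. Taking $\Gamma$ to be the identity shows that
\begin{equation}
I(z)\le I_0(|z|).
\label{trivial}
\end{equation}

Together with (\ref{ldp}) we shall prove a refinement which keeps track of $q=(q_1,\dots,q_M)$. We prove it in all cases except the product of two GUE matrices ($M=2$, $\tau_1=\tau_2=1$). If $F$ is a closed subset of $\CC\times[0,1]^M$ on which $|z|>1$, then
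\begin{equation}
\limsup_{N\to\infty}\frac1N\ln\Prob\big((z,q)\in F\text{ for some eigenvalue}\big)
\le-\inf_{(z,q)\in F}\big[S_\tau(a,\Gamma)-M-2\ln|z|\big].
\label{marked}
\end{equation}

\subsection{Linearization and the mean number of eigenvalues}

In this subsection all $\tau_k<1$. Fix unit vectors $v_1,\dots,v_M$ and let $P_k$ be the orthogonal projection onto $v_k^\perp$. The law of $X_k$ is unitarily invariant, with covariances
\begin{equation}
\E\,(X_k)_{ij}\overline{(X_k)_{lm}}=\frac1N\delta_{il}\delta_{jm},\qquad
\E\,(X_k)_{ij}(X_k)_{lm}=\frac{\tau_k}N\delta_{im}\delta_{jl}.
\label{cov}
\end{equation}
Therefore $X_k$ splits into four independent parts,
\begin{equation}
\xi_k=v_{k+1}^\dagger X_kv_{k+1},\quad b_k=P_{k+1}X_kv_{k+1},\quad
\zeta_k=P_{k+1}X_k^\dagger v_{k+1}-\tau_kb_k,\quad X_k^\circ=P_{k+1}X_kP_{k+1}.
\end{equation}
The vectors $b_k$ and $\zeta_k$ are circularly symmetric Gaussian, and the components of $b_k$ have variance $1/N$. The real and imaginary parts of $\xi_k$ are independent, with variances $(1\pm\tau_k)/(2N)$. Equation (\ref{chain}) says that $\xi_k=a_kc_k$ and $b_k=a_kP_{k+1}v_k$. So the density of $X_kv_{k+1}$ at the point $a_kv_k$ is
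\begin{equation}
(N/\pi)^N(1-\tau_k^2)^{-1/2}\,e^{-N[\,\cdots]},
\label{gauss}
\end{equation}
with the $k$-th bracket of (\ref{action}) in the exponent. Conditionally on (\ref{chain}), the map $P_kX_k:v_{k+1}^\perp\to v_k^\perp$ has the law of
\begin{equation}
X_k'=P_k\big(X_k^\circ+v_{k+1}\zeta_k^\dagger\big)+m_k,\qquad
m_k=\tau_k\bar a_k\,(P_kv_{k+1})(P_{k+1}v_k)^\dagger .
\label{cond}
\end{equation}

Let $Y$ be the $MN\times MN$ matrix whose only non-zero blocks are $Y_{k,k+1}=X_k$. Let $Y'$ be the operator on $\bigoplus_kv_k^\perp$ built in the same way from the $X_k'$, and let $X'=X_1'\cdots X_M'$. Block elimination gives
\begin{equation}
\det\big(\mathrm{diag}(a_1,\dots,a_M)-Y'\big)=\det(z-X')=\det(w-Y'),\qquad w^M=z .
\label{lin}
\end{equation}

We now use the Kac-Rice formula \cite[Theorem 6.2]{AW}. Let $\Phi$ be a smooth Gaussian map from an open subset of $\mathbb R^d$ to $\mathbb R^d$. Suppose that each $\Phi(t)$ has a density $p_t$ and that almost surely all zeros are non-degenerate. Then the mean density of zeros is $p_t(0)\,\E\big[|\det\Phi'(t)|\,\big|\,\Phi(t)=0\big]$.

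We apply this in affine charts of $(\CC P^{N-1})^M$ to $\Phi(a,v)=(X_kv_{k+1}-a_kv_k)_k$, whose zeros correspond bijectively to the eigenvalues of $X$. The mean density may be evaluated at each point in the chart $v_k+u_k$, $u_k\in v_k^\perp$, centered at that point. There $\Phi$ is holomorphic, with differential $(X_k\,du_{k+1}-a_k\,du_k-v_k\,da_k)_k$. The $da_k$ fill the directions $v_k$, and what remains is the matrix on the left of (\ref{lin}), up to sign. The real Jacobian is therefore $|\det(z-X')|^2$. It does not vanish at a zero, because there $X'$ carries the other $N-1$ eigenvalues of $X$.

The volume of $\CC P^{N-1}$ is $\pi^{N-1}/(N-1)!$. By the complex Wishart formula, the Gram matrix of $M$ independent uniform unit vectors has the density $(\det\Gamma)^{N-M}/Z_N$ on $\mathcal C$. Here $Z_N=e^{o(N)}$, since $\det\Gamma$ attains its maximum $1$ in the interior of $\mathcal C$. Together with (\ref{gauss}) this gives the mean number of eigenvalues with data in $da\,d\Gamma$:
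\begin{equation}
d\mu_N=C_N\prod_k(1-\tau_k^2)^{-1/2}\;e^{-NS_\tau(a,\Gamma)}\,(\det\Gamma)^{-M}\,D_N(a,\Gamma)\;da\,d\Gamma ,
\label{KR}
\end{equation}
where
\begin{equation}
D_N(a,\Gamma)=\E\,|\det(z-X')|^2,\qquad C_N=\frac1{Z_N}\left(\frac{N^N}{\pi(N-1)!}\right)^M=e^{MN+o(N)} .
\end{equation}

\section{The average determinant}

We show that $D_N$ behaves as $|z|^{2N}$ on the exponential scale, away from an explicit exceptional set. In this section the parameters $\tau_k<1$ may depend on $N$, provided they converge to limits in $[0,1]$. All estimates are uniform over $|a_k|\le L$, $|z|\ge1+\epsilon$ and positive definite $\Gamma\in\mathcal C$, for any fixed $L$ and $\epsilon>0$.

\subsection{Upper bound}

We claim that
\begin{equation}
D_N\le|z|^{2N}e^{o(N)} .
\label{Dup}
\end{equation}
Extend $Y'$ by zero to $\CC^{MN}$ and put $T'=w-Y'$ and $T=w-Y$, where $Y$ is the unconditioned matrix. Since $|w|>1$, Eq.~(\ref{lin}) gives $|\det(z-X')|\le|\det T'|$. By (\ref{cond}), $T-T'$ has rank at most $4M$, and $\|X_k'\|\le3\|X_k\|+L$. The decreasingly ordered singular values thus satisfy $s_{j+4M}(T')\le s_j(T)$. For every $\eta>0$ it follows that
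\begin{equation}
|\det T'|^2\le(\|T'\|/\eta)^{8M}e^{\mathcal L},\qquad \mathcal L=\ln\det(\eta^2+T^\dagger T).
\end{equation}
The function $s\mapsto\ln(\eta^2+s^2)$ is $1/\eta$-Lipschitz, so $\mathcal L$ is $\sqrt{MN}/\eta$-Lipschitz in the Hilbert-Schmidt norm of $T$. The entries have variance $1/N$, so $\mathcal L$ is an $O(1/\eta)$-Lipschitz function of standard Gaussian variables. Gaussian concentration gives $\E e^{2\mathcal L}\le C_\eta e^{2\E\mathcal L}$. Each moment of $\|T'\|$ is bounded in $N$, and the Cauchy-Schwarz inequality yields $D_N\le C_\eta'e^{\E\mathcal L}$.

The mean normalized traces of polynomials in independent GUE matrices converge to those of free semicircular elements \cite{AGZ}. Hence
\begin{equation}
\E\mathcal L/N\to M\,\tr\ln\big(\eta^2+(w-y)^*(w-y)\big),
\label{freelimit}
\end{equation}
where $\tr$ is the normalized trace and $y$ is the cyclic block matrix built from $*$-free centered elements $x_k$ with $\|x_k\|_2=1$. The convergence is locally uniform in $w$, because $\mathcal L/N$ is $M/\eta$-Lipschitz in $w$.

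A product of two $*$-free centered elements $x,x'$ has spectral radius $\|x\|_2\|x'\|_2$ \cite[Proposition 4.1]{HL}. Applying this to $x_k$ and $x_{k+1}\cdots x_{k+M-1}$, we see that the block-diagonal operator $y^M$ has spectral radius $1$, and so has $y$. Thus $w-y$ is invertible, and as $\eta\to0$ the right-hand side of (\ref{freelimit}) converges, locally uniformly in $|w|>1$, to
\begin{equation}
2M\,\tr\ln|w-y|=2M\ln|w|-2M\,\re\sum_{n\ge1}\frac{\tr y^n}{n\,w^n}=2\ln|z| .
\end{equation}
The first equality is the identity $\tr\ln|e^u|=\re\tr u$ \cite{FK} for $u=\ln(1-y/w)$. The second holds because $\tr y^n=0$ by freeness. This proves (\ref{Dup}).

\subsection{Lower bound}

We use $D_N\ge|\E\det(z-X')|^2$ and compute the mean. The determinant is a polynomial in the entries of $\zeta_k^\dagger$ which does not involve their conjugates, so averaging over $\zeta_k$ amounts to setting $\zeta_k=0$. By (\ref{lin}) and the Cauchy-Binet formula, the determinant is then a linear combination of products of minors, one from each $X_k^\circ$.

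By (\ref{cov}) and Wick's theorem, a non-principal minor of $X_k^\circ$ has mean zero. In a principal minor of size $j$ only the permutations made of $j/2$ disjoint transpositions contribute. Its mean is $(j-1)!!\,(-\tau_k/N)^{j/2}$ for even $j$ and zero for odd $j$. These are also the means of the minors of the scalar matrix
\begin{equation}
g_k=i\sqrt{\tau_k/N}\;n_k ,
\end{equation}
where $n_1,\dots,n_M$ are independent real standard Gaussian variables. (For a single matrix this is the familiar integral representation of the Hermite polynomial.) We may therefore replace $X_k'$ by $g_kP_k+m_k$.

Let $V$ be the $M$-dimensional span of the $v_k$. The map $g_kP_k+m_k$ acts on $V^\perp$ as the scalar $g_k$, and it sends $V\cap v_{k+1}^\perp$ to $V\cap v_k^\perp$. Thus
\begin{equation}
z^{1-N}\,\E\det(z-X')=\E\left[\Big(1-\frac{g_1\cdots g_M}{z}\Big)^{N-M}
\det\nolimits_{V\cap v_1^\perp}\Big(1-\frac1z\prod_{k=1}^M(g_kP_k+m_k)\Big)\right].
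\label{meandet}
\end{equation}
The last determinant is a polynomial in $g$ with bounded degree and bounded coefficients. At $g=0$ it equals $1-\Tr(m_1\cdots m_M)/z=1-\omega\bar z/z$, where
\begin{equation}
\omega=\prod_{k=1}^M\tau_k\,v_k^\dagger P_{k+1}v_{k+2}
\label{omega}
\end{equation}
is a continuous function of $\tau$ and $\Gamma$.

Put $s=|z|^{2/M}>1$ and $x=\sum_kn_k^2/(MNs)$. By the inequality between arithmetic and geometric means, the first factor in (\ref{meandet}) is bounded in modulus by
\[
(1+x^{M/2})^N\le(1+x)^{MN/2}\le\exp\Big(\sum_kn_k^2/(2s)\Big).
\]
This bound remains integrable after multiplication by any polynomial in the $n_k$, so dominated convergence applies. For $M\ge3$ the first factor tends to $1$. For $M=2$ it behaves as $\exp(\sqrt{\tau_1\tau_2}\,n_1n_2/z)$, whose mean $(1-\tau_1\tau_2/z^2)^{-1/2}$ has modulus at least $1/\sqrt2$. In both cases
\begin{equation}
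D_N\ge|z|^{2N-2}\Big(\tfrac12\,|1-\omega\bar z/z|^2-o(1)\Big).
\label{Dlow}
\end{equation}

For $M\ge3$ the unit vectors $v_k$ and $v_{k+2}$ are not parallel, so $|v_k^\dagger P_{k+1}v_{k+2}|<1$ and $|\omega|<1$. For $M=2$ we have $\omega=\tau_1\tau_2(1-q_1)^2$. Hence for $\tau\in[0,1]^M$ and positive definite $\Gamma$, the factor $1-\omega\bar z/z$ vanishes only if
\begin{equation}
M=2,\qquad\tau_1=\tau_2=1,\qquad c_1=0,\qquad z\text{ is real}.
\label{bad}
\end{equation}

\section{Probability of an outlying eigenvalue}

We now prove (\ref{ldp}) and (\ref{marked}). There are only $N$ eigenvalues, so the probability of finding one in a given set lies between $\mu_N/N$ and $\mu_N$ of that set. It is therefore enough to estimate (\ref{KR}), once Hermitian factors have been taken care of.

\subsection{Hermitian factors}

Let $H=\{k:\tau_k=1\}$. For $k\in H$ we replace $\tau_k$ by $1-\delta_N$, with $0<\delta_N\to0$, keeping the same $A_k,B_k$ in (\ref{model}). Call the new parameters $\tilde\tau$ and the new product $\tilde X$. For large $L$ the event that all $\|A_k\|,\|B_k\|\le L/2$ fails with probability at most $e^{-\mathrm{const}\cdot L^2N}$ \cite{AGZ}. Since $L$ is arbitrary, we may work on this event, where $|a_k|\le L$.

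For the product of two GUE matrices we take $\delta_N=e^{-N^2}$. By Elsner's inequality \cite{Elsner}, the Hausdorff distance between the spectra of $X$ and $\tilde X$ is at most
\[
(\|X\|+\|\tilde X\|)^{1-1/N}\|X-\tilde X\|^{1/N}=O(e^{-N/2}).
\]
In all other cases the estimates below allow $\delta_N$ to be arbitrarily small. At fixed $N$ the spectrum is almost surely simple and non-zero, so the set of points $(z,q)$ of $\tilde X$ converges to that of $X$ as $\delta_N\to0$. We choose $\delta_N$ so small that these sets are within Hausdorff distance $1/N$ with probability at least $1-e^{-N^2}$.

It now suffices to prove the bounds for $\tilde X$, with the rate function of $X$. In the lower bound one shrinks $U$ to a small disc around a given point. In the upper bound one enlarges $F$ to a closed neighborhood. By compactness of the sublevel sets, the infimum over this neighborhood tends to the infimum over $F$ as the neighborhood shrinks.

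\subsection{Upper bound}

Let $K$ be the compact set of $(a,\Gamma)$ with $|a_k|\le L$ and $(z,q)\in F$. For (\ref{ldp}) there is no condition on $q$. In (\ref{KR}) we use
\[
e^{-MS_{\tilde\tau}}(\det\Gamma)^{-M}\le\prod_{k\in H}e^{-(\im a_kc_k)^2/\delta_N}.
\]
Together with (\ref{Dup}) this gives
\begin{equation}
\mu_N(K)\le e^{MN+o(N)}\,W_N\,\sup_K|z|^{2N}e^{-(N-M)S_{\tilde\tau}},\qquad
W_N=\int_K\prod_{k\in H}\frac{e^{-(\im a_kc_k)^2/\delta_N}}{\sqrt{\delta_N}}\,da\,d\Gamma .
\end{equation}
For $k\in H$ the integral over $|a_k|\le L$ is at most a constant times $\min(|c_k|^{-1},\delta_N^{-1/2})$. The function $1/|c|$ is locally integrable in the plane, so $W_N=O(1)$ unless $M=2$ and $H=\{1,2\}$. In that case $|c_1|=|c_2|$ and $W_N=O(\ln\delta_N^{-1})=O(N^2)$. Finally, compactness of $K$ and joint lower semicontinuity of $S$ give
\[
\liminf_{N\to\infty}\,\inf_K\big[(1-M/N)S_{\tilde\tau}-2\ln|z|\big]\ge\inf_K\big[S_\tau-2\ln|z|\big].
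\]
This proves the upper bound in (\ref{ldp}), and also (\ref{marked}).

\subsection{Lower bound}

Fix $z^*\in U$ and a minimizer $(a^*,\Gamma^*)$ in (\ref{rate}). The minimum is finite, so $\Gamma^*$ is positive definite and the functions $f_k=\im(a_kc_k)$, $k\in H$, vanish at this point.

The minimizer is not of the form (\ref{bad}). Indeed, for two GUE factors and real $z^*$ we may take real $c_1,a_1,a_2$ with $|a_1|=|a_2|$. Then $S_\tau=|z^*|(2-q_1)-\ln(1-q_1)$. Since $|z^*|>1$, for small $q_1>0$ this is below $2|z^*|$, which is the least value at $c_1=0$.

Next, the differentials of the $f_k$, $k\in H$, are linearly independent at the minimizer. If $M\ge3$ or $|H|\le1$, vary the $c_k$ and use $a_k^*\ne0$. If $M=|H|=2$ and $c_1^*\ne0$, vary $a_1$ and $a_2$. In the remaining case $M=|H|=2$, $c_1^*=0$ and $z^*$ is not real. The real-linear forms $\im(a_1^*c_1)$ and $\im(a_2^*\bar c_1)$ in $c_1$ are then independent.

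Fix $\epsilon>0$ and a small neighborhood $O$ of the minimizer on which $z\in U$. By the implicit function theorem, the part of $O$ where $|f_k|\le\sqrt{\delta_N/N}$ for all $k\in H$ has volume at least a positive constant times $(\delta_N/N)^{|H|/2}$. The power of $\delta_N$ is cancelled by the prefactor in (\ref{KR}). If $O$ is small enough and $N$ is large, then on this part
\[
S_{\tilde\tau}-M-2\ln|z|\le I(z^*)+\epsilon ,
\]
and by (\ref{Dlow}) the ratio $D_N/|z|^{2N}$ is bounded below by a positive constant. Hence $\mu_N(O)\ge e^{-N(I(z^*)+\epsilon)+o(N)}$. Since $\epsilon$ and $z^*$ are arbitrary, the proof of (\ref{ldp}) is complete.

\section{The critical radius}

\subsection{The radial problem}

Let $s=r^{2/M}$ and $J(r)=\min_{|z|=r}I(z)$. On the circle the phases of the $a_k$ are free, so the first inequality in (\ref{bracket}) can be saturated. Minimizing over the moduli $|a_k|$ at fixed product gives
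\begin{equation}
J(r)=\min_{\Gamma\in\mathcal C}\big[Ms\,\gamma(\Gamma)-\ln\det\Gamma\big]-M-M\ln s,\qquad
\gamma(\Gamma)=\prod_k(1-\theta_kq_k)^{1/M} .
\label{J}
\end{equation}
Equivalently,
\begin{equation}
I_0(r)-J(r)=\max_{\Gamma\in\mathcal C}\big[Ms(1-\gamma(\Gamma))+\ln\det\Gamma\big].
\label{gain}
\end{equation}
The right-hand side is non-negative and convex in $s$, hence continuous. It is non-decreasing in $s$ and in each $\theta_k$. Let $r_c$ be the supremum of the $r$ for which it vanishes. Then (\ref{main}) follows from $J(|z|)\le I(z)\le I_0(|z|)$.

To obtain (\ref{radius}) we check that $J$ is strictly increasing for $r>1$. Let $\Gamma$ be a minimizer in (\ref{J}). Stationarity along the line $1+t(\Gamma-1)$ at $t=1$ reads
\begin{equation}
s\gamma\sum_k\frac{2\theta_kq_k}{1-\theta_kq_k}=\Tr\Gamma^{-1}-M\ \ge\ \sum_k\frac{q_k}{1-q_k}.
\end{equation}
The inequality holds because $1/(\Gamma^{-1})_{kk}$ is the squared distance from $v_k$ to the span of the other vectors, which is at most $1-q_k$. Since $\theta_k\le1/2$, we get $s\gamma>1$ if some $q_k>0$. Otherwise $s\gamma=s>1$. At this fixed $\Gamma$, the expression in (\ref{J}) therefore has positive derivative $M(\gamma-1/s)$ in $s$. So $J(r')<J(r)$ for $r'$ slightly below $r$. A continuous function with this property at every point is strictly increasing. Applying (\ref{ldp}) to $\{|z|\ge r\}$ and $\{|z|>r\}$ now proves (\ref{radius}).

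\subsection{An inequality for Gram matrices}

For $p\in[0,1)$ put
\begin{equation}
c=\frac{p+p^{M-1}}{1+p^M},\qquad
\lambda=1-2pc+p^2=\frac{(1-p^2)(1-p^M)}{1+p^M},\qquad
d_M(c)=\frac{\lambda^M}{(1-p^M)^2}.
\label{param}
\end{equation}
For $p=e^{-u}$ we have $c=\cosh((M/2-1)u)/\cosh(Mu/2)$, so $c$ increases with $p$ from $0$ to $1$. Also $c-p=\lambda p^{M-1}/(1-p^M)\ge0$. If $\Omega$ is the cyclic shift on $\CC^M$, the matrix $\lambda[(1-p\Omega)^\dagger(1-p\Omega)]^{-1}$ has the entries $(p^{|j-k|}+p^{M-|j-k|})/(1+p^M)$. It belongs to $\mathcal C$, all its $c_k$ equal $c$, and its determinant is $d_M(c)$.

We claim that this matrix is extremal: for every positive definite $\Gamma\in\mathcal C$,
\begin{equation}
\det\Gamma\le d_M(c)\qquad\text{if}\qquad 1-c^2=\prod_k(1-q_k)^{1/M}.
\label{gram}
\end{equation}
To prove it, write $\sigma=\sqrt{1-c^2}$, $\sigma_k=\sqrt{1-q_k}$ and $c_k=|c_k|e^{i\psi_k}$. Let $p$ correspond to $c$, and set
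\[
t=\frac{c-p}{\sigma}\ge0,\qquad p_k=\max(|c_k|-t\sigma_k,\,0),\qquad u_k=v_k-p_ke^{i\psi_k}v_{k+1},
\]
where the $v_k$ are vectors with Gram matrix $\Gamma$. Then $\|u_k\|^2=\sigma_k^2+(|c_k|-p_k)^2\le\sigma_k^2(1+t^2)$. Since $\sigma^2(1+t^2)=\lambda$, Hadamard's inequality for the Gram matrix of the $u_k$ gives
\begin{equation}
\Big|1-\prod_kp_ke^{i\psi_k}\Big|^2\det\Gamma\le\prod_k\|u_k\|^2\le\lambda^M .
\label{hadamard}
\end{equation}
It remains to see that $\prod_kp_k\le p^M$. This is clear if some $p_k$ vanishes. Otherwise $p_k=f(\ln\sigma_k)$, where $f(x)=\sqrt{1-e^{2x}}-te^x$ is concave. The mean of the $\ln\sigma_k$ is $\ln\sigma$, so
\[
\Big(\prod_kp_k\Big)^{1/M}\le\frac1M\sum_kp_k\le f(\ln\sigma)=p .
\]
This proves (\ref{gram}).

If all $|c_k|$ equal $c>0$, then $p_k=p>0$. In that case (\ref{hadamard}) shows that equality in (\ref{gram}) forces $c_1\cdots c_M$ to be real and positive.

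\subsection{Identically distributed factors}

Let all $\tau_k=\tau\in(0,1]$, and put $\theta=\tau/(1+\tau)$ and $\kappa=\theta r^{2/M}$. With $c$ as in (\ref{gram}), H\"older's inequality gives
\begin{equation}
\gamma=\prod_k\big[(1-\theta)+\theta(1-q_k)\big]^{1/M}\ge1-\theta c^2,
\label{holder}
\end{equation}
with equality only if all $q_k$ coincide. The extremal matrix saturates both (\ref{gram}) and (\ref{holder}). Hence (\ref{gain}) reduces to a problem in one variable,
\begin{equation}
J(r)=I_0(r)-\Delta(\kappa),\qquad\Delta(\kappa)=\max_{0\le c<1}\phi(c),\qquad\phi(c)=M\kappa c^2+\ln d_M(c).
\label{Delta}
\end{equation}
By the formula for $c-p$ above, $M\ln(1-2pc+p^2)-2\ln(1-p^M)$ is stationary in $p$ at fixed $c$. Therefore $(\ln d_M)'(c)=-2Mp/\lambda$, that is,
\begin{equation}
\phi(0)=0,\qquad\phi'(c)=2Mc\,[\kappa-\Psi(p)],\qquad
\Psi(p)=\frac{(1+p^M)^2}{(1-p^M)(1-p^2)(1+p^{M-2})}.
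\label{Psi}
\end{equation}
Let $\kappa_M$ be the largest $\kappa$ with $\Delta(\kappa)=0$, so that $r_c=(\kappa_M/\theta)^{M/2}$. We shall see that for $\kappa>\kappa_M$ the maximizer $c_*$ is unique, which implies $\Delta'(\kappa)=Mc_*^2$.

For $M=2$ we have $d_2=1-c^2$. Hence $\kappa_2=1/2$, and for $\kappa>1/2$ we get $c_*^2=1-1/(2\kappa)$ and $\Delta=h(2\kappa)$.

For $M=3$ we have $d_3=(1-c)^2(1+2c)$, so $\kappa_3$ is the constant in (\ref{rc3}). The ratio minimized there equals $1-2c/3+O(c^2)$ near $c=0$ and diverges at $c=1$. Its minimum is thus attained and is smaller than $1$. Since $\Psi=1/[(1-c)(1+2c)]$, the only local maximum of $\phi$ with $c>0$ is
\begin{equation}
c_*=\tfrac14\Big(1+\sqrt{9-8/\kappa}\Big).
\end{equation}
It is the global maximum for $\kappa>\kappa_3$. The maximizer therefore jumps at $\kappa_3$ from $0$ to a value at least $1/4$ (numerically $0.33$), and $\Delta$ starts linearly.

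For $M\ge4$ the function $\Psi$ increases strictly from $1$ to $\infty$. It suffices to check that $(1-p^2)(1+p^{M-2})$ decreases. Its derivative is $p\,[(M-2)p^{M-4}(1-p^2)-2-2p^{M-2}]$, which is negative because
\[
(M-2)p^{M-4}(1-p^2)\le(M-2)\int_{p^2}^1x^{(M-4)/2}dx\le2 .
\]
Hence $\kappa_M=1$, and for $\kappa>1$ the maximizer is given by the unique root of $\Psi(p)=\kappa$. For small $p$ we have $c\sim p$. For $M=4$ we have $\Psi=(1+p^4)^2/(1-p^4)^2$, while for $M\ge5$ we have $\Psi=1+p^2+O(p^3)$. As $\kappa\downarrow1$ this gives
\begin{equation}
\begin{aligned}
c_*^2&\sim\tfrac12(\kappa-1)^{1/2}, &\quad \Delta&\sim\tfrac43(\kappa-1)^{3/2} &\quad&(M=4),\\
c_*^2&\sim\kappa-1, & \Delta&\sim\tfrac M2(\kappa-1)^2 &&(M\ge5).
\end{aligned}
\end{equation}
This completes the proof of (\ref{order}).

We can now locate the outlying eigenvalue. Let $r>r_c$ and let $(a,\Gamma)$ minimize $S_\tau-2\ln|z|$ over $|z|\ge r$. Since $J$ is strictly increasing, $|z|=r$. There must be equality in (\ref{holder}), in (\ref{gram}) and in the first inequality of (\ref{bracket}). Hence all $|c_k|=c_*>0$, the product $c_1\cdots c_M$ is positive, and every $a_kc_k$ is real. It follows that $z=\prod_k(a_kc_k)/\prod_kc_k$ is real, so $z=\pm r$.

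By compactness of the sublevel sets, removing a neighborhood of these minimizers strictly increases the minimum. Thus (\ref{ldp}) and (\ref{radius}) show that, conditionally on $R\ge r$, all eigenvalues with $|z|\ge r$ lie in any prescribed neighborhood of $\{r,-r\}$, up to an exponentially small probability. Except for two GUE factors, Eq.~(\ref{marked}) shows in the same way that their overlaps $|c_k|$ converge in probability to $c_*$. For $1<r<r_c$ we have $\phi(c)<0$ for all $c>0$, and the overlaps converge to $0$.

\subsection{Arbitrary factors}

Let $M\ge3$ and $\theta_{\max}=\tau_{\max}/(1+\tau_{\max})$. The gain (\ref{gain}) is monotone in each $\theta_k$, so comparison with identical factors gives $r_c^{2/M}\ge\kappa_M/\theta_{\max}$. For the opposite bound, pick $k$ with $\theta_k=\theta_{\max}$ and let $\Gamma$ differ from the identity only in the entry $c_k$ and its conjugate. Take $a_kc_k$ real and use another $a_j$ to give $z$ any desired phase. With the best moduli $|a_j|$,
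\[
S_\tau=Ms(1-\theta_{\max}q_k)^{1/M}-\ln(1-q_k)=Ms+(1-s\theta_{\max})q_k+O(q_k^2).
\]
So $I(z)<I_0(|z|)$ in every direction once $|z|^{2/M}>1/\theta_{\max}$. This proves (\ref{rc3}) and the second formula in (\ref{rc}).

For $M=2$ we have $s=r$ and $q_1=q_2=q$. The bracket in (\ref{gain}) equals $[r(\theta_1+\theta_2)-1]q+O(q^2)$, so $r_c\le1/(\theta_1+\theta_2)$. On the other hand $1-\gamma\le-\ln\gamma$, and $\ln(1-\theta_kq)\ge\theta_k\ln(1-q)$ by concavity. The bracket is therefore at most $[1-r(\theta_1+\theta_2)]\ln(1-q)$, which is not positive for $r\le1/(\theta_1+\theta_2)$. This proves the first formula in (\ref{rc}).

\section{Product of two identically distributed matrices}

For $M=2$ and $\tau_1=\tau_2=\tau$ the dependence on the direction can be found exactly. First let $\tau<1$. The phase of $c_1$ can be absorbed into $a_1$ and $a_2$ without changing $z$, and then
\begin{equation}
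S_\tau=\sum_{k=1}^2\big(\alpha|a_k|^2-\beta\,\re a_k^2\big)-\ln(1-q),\qquad
\alpha=1+\frac{q\tau^2}{1-\tau^2},\qquad\beta=\frac{q\tau}{1-\tau^2}.
\end{equation}
Write $z=re^{i\varphi}$ and $2\arg a_{1,2}=\varphi\pm\psi$. The minimum of the sum over the moduli is $2r\sqrt\Pi$, where
\[
\Pi=[\alpha-\beta\cos(\varphi+\psi)][\alpha-\beta\cos(\varphi-\psi)]
=(\beta\cos\psi-\alpha\cos\varphi)^2+(\alpha^2-\beta^2)\sin^2\varphi .
\]
If $\alpha|\cos\varphi|\ge\beta$, the minimum over $\psi$ is $\sqrt\Pi=\alpha-\beta|\cos\varphi|$. If $\alpha|\cos\varphi|<\beta$, then both $\sqrt\Pi$ and $\alpha-\beta|\cos\varphi|$ are at least $\alpha-\beta^2/\alpha$. This is at least $1$, because $1-\tau^2+q\tau^2\ge q$. Such values of $q$ do no better than $q=0$ in either expression. In all cases, therefore, the minimum of $S_\tau$ equals
\[
\min_{0\le q<1}\big[2r(\alpha-\beta|\cos\varphi|)-\ln(1-q)\big]=2r+\min_{0\le q<1}\big[-q\Lambda(z)-\ln(1-q)\big],
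\]
with $\Lambda$ defined in the next formula. We obtain
\begin{equation}
I(z)=2h(|z|)-h\big(\max\{1,\Lambda(z)\}\big),\qquad
\Lambda(z)=\frac{2\tau\,(|\re z|-\tau|z|)}{1-\tau^2}.
\label{two}
\end{equation}
For $0<\tau<1$ the boundary $\Lambda=1$ of the universal region consists of two curves crossing the real axis at $\pm r_c$. Each is a branch of a hyperbola with eccentricity $1/\tau$ and a focus at the origin. In the sectors $|\cos\varphi|\le\tau$ the rate is universal at all distances, in contrast to the case $M\ge3$.

For $\tau=1$ the action is finite only if $a_1c_1$ and $a_2\bar c_1$ are real, which requires $q=0$ or real $z$. For real $z$ the radial minimum (\ref{Delta}) is attained. Hence for two GUE matrices
\begin{equation}
I(z)=\begin{cases}h(|z|)&\text{for real }z,\\ 2h(|z|)&\text{otherwise}.\end{cases}
\label{twoGUE}
\end{equation}
In Ref.~\cite{BJW} the real axis showed up for this product as a numerically observed finite-size effect. By (\ref{twoGUE}) it governs the whole upper tail of the spectral radius. We also note that the holomorphic Dyson-Schwinger equation of that paper has, besides the physical solution $1/w$, a second solution which for two GUE matrices equals $w$. For real $w>1$ the derivative $dI(w^2)/dw=2(w-1/w)$ is twice the difference between them.

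\section{Conclusions}

A product of independent complex elliptic Gaussian matrices forgets the ellipticity of its factors even on the scale of exponentially small probabilities, but only up to the radius given by (\ref{rc}) and (\ref{rc3}). The mechanism is visible in (\ref{action}). A factor with $\tau_k>0$ stretches a vector more cheaply if it does not turn it, while aligning vectors in $\CC^N$ costs the entropy $-\ln\det\Gamma$. For identical factors the alignment sets in along the whole cycle at once, and this fixes the phase of the eigenvalue. Closing the cycle adds a term of order $c^M$ to the entropy, which explains why $M=3$ and $M=4$ are special.

Several questions remain open. For three unequal factors we have bounded $r_c$ but have not found it in closed form. For unequal factors in general we have not determined where the rotational symmetry is lost, which may happen later than the loss of universality. We have not treated real and quaternion ensembles, nor a number of factors growing with $N$.

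\end{document}
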